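# Beyond the $1/(d+1)$ barrier of Tukey's halfspace median

Claude

*Autonomous unpublished manuscript*

**Summary.** In $\mathbb R^d$, the depth and the finite sample breakdown point of Tukey's halfspace median can both be as small as $1/(d+1)$. Two natural remedies are to report a few centers instead of one, or to discard a few dimensions. When their number is fixed, the published guarantees remain $(1+o(1))/d$. This paper shows that the barrier can be exceeded by any constant factor, at a price that does not depend on the dimension. For every $s$ and all large $d$, every data set of size $n$ admits a list of $s^{O(s)}$ points, one of which remains in the convex hull after any deletion of fewer than $sn/(d+1)$ observations. Some data sets require at least $2^{\sqrt s-3}$ points. It follows that every distribution has a $k$-dimensional flat of halfspace depth at least $c\log k/(d\log\log k)$. This proves a qualitative form of the centerflat conjecture of Bukh, Matoušek and Nivasch.

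## 1 Introduction

The univariate median stays within the range of the good observations as long as they form a majority. Tukey's halfspace median (Tukey, 1975) is the exact multivariate counterpart in this respect. A point has depth greater than $m/n$ precisely when it remains in the convex hull of the data after any $m$ of the $n$ observations are deleted. The deepest point therefore tolerates as many outliers, in this sense, as any point can.

This protection weakens as the dimension grows. The centerpoint theorem (Rado, 1947) guarantees a depth of only $1/(d+1)$, and Donoho and Gasko (1992) obtained the same bound for the finite sample breakdown point (FSBP). Liu, Zuo and Wang (2016) expressed the FSBP through the maximal depth in the *least* favourable projection of the data along one direction. They also showed that the bound $1/(d+1)$ is attained. Their formula suggests the opposite question: how much is gained from the *most* favourable projection along a few directions? One may also ask how much is gained by reporting a few centers.

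The first question concerns deep flats. Bukh, Matoušek and Nivasch (2010) conjectured that every distribution in $\mathbb R^d$ has a $k$-flat of depth at least $(k+1)/(k+d+1)$, and proved this for $k=d-2$. The results of Klartag (2010) give depth close to $1/2$ when $d-k$ is fixed. For fixed $k$, the best published bound known to us is that of Magazinov and Pór (2018),
$$\frac1{d-k+1}+\frac1{3(d-k+1)^3}.$$
Blagojević, Karasev and Magazinov (2018) extended it to several distributions. This bound is $(1+o(1))/d$. It leaves open whether any fixed $k$, however large, guarantees depth $1.01/d$.

The second question concerns weak $\varepsilon$-nets, that is, finite sets meeting every convex set of probability greater than $\varepsilon$. The general construction of Alon, Bárány, Füredi and Kleitman (1992) gives a size bound that is at least exponential in $d$. Small nets were studied by Aronov et al. (2009) and by Mustafa and Ray (2009). With a fixed number of points, their constructions again tolerate only a fraction $(1+o(1))/d$ of outliers.

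We show that in both questions the gain over $1/d$ is unbounded, uniformly in the dimension. The gain from $k$ centers lies between the orders $\log k/\log\log k$ and $\log^2k$. The gain from projecting along $k$ directions is at least of the former order. Neither symmetry nor moments are assumed.

We close this section with the definitions. Let $P$ be a Borel probability measure on $\mathbb R^d$. A data set $\mathcal X^n=\{X_1,\dots,X_n\}$ is identified with its empirical measure. The *depth of a flat* is the infimum of $P(H)$ over the closed halfspaces $H$ containing it. For a point this is Tukey's depth. We write $\lambda^*(P)$ for the maximal depth of a point, and $T^*$ for the barycenter of the deepest points. The FSBP $\varepsilon(T^*,\mathcal X^n)$ is the smallest ratio $m/(n+m)$ such that $m$ added points can move $T^*$ arbitrarily far.

For a finite *list* $\mathcal T\subset\mathbb R^d$, define
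$$D(\mathcal T,P)=\inf\{P(K^c):K\text{ compact and convex},\ K\cap\mathcal T=\emptyset\},$$
and let
$$\lambda_k^*(P)=\sup_{|\mathcal T|\le k}D(\mathcal T,P).$$
Thus $nD(\mathcal T,\mathcal X^n)$ is the least number of observations whose deletion leaves the whole list outside the convex hull of the rest. For a single point this is again Tukey's depth, so $\lambda_1^*=\lambda^*$.

Section 2 contains three preliminary lemmas. The main results are proved in Section 3, and Section 4 gives some concluding remarks.

## 2 Three preliminary lemmas

The proof has the following outline. We attach a center to each distribution. If a small set of outliers separates this center from the remaining mass, then a definite amount of these outliers lies in one of a few small blocks, which can be chosen in advance. We try deleting each block in turn, and repeat.

Throughout this section, $Q$ is an absolutely continuous probability measure on $\mathbb R^d$ and $s$ is an integer with $1\le s\le d$. Put
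$$N=d+1,\qquad \mu=NQ.$$
On this scale, the centerpoint bound corresponds to one unit of mass.

We use the following known fact (Tyler, 1987; Dümbgen and Tyler, 2005; see also Forster, 2002). *If a random vector $W\in\mathbb R^N$ lies in each proper linear subspace with probability zero, then there is a nonsingular matrix $\Sigma$ such that $U=\Sigma W/\|\Sigma W\|$ satisfies $E\,UU^\top=I_N/N$.* This normalization has been used to find approximate centerpoints by Cherapanamjeri (2024).

**Lemma 1.** There exist a point $\theta(Q)\in\mathbb R^d$ and a continuous map $\omega$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^N$ with the following two properties. First,
$$\int\omega\omega^\top d\mu=I_N.\tag{1}$$
Second, for every nonempty compact convex set $K$ with $\theta(Q)\notin K$, there is a unit vector $a$ such that
$$\int a^\top\omega\,d\mu=0\quad\text{and}\quad a^\top\omega<0\text{ on }K.\tag{2}$$

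**Proof.** Write $\tilde x=(1,x^\top)^\top$, and apply the fact above to $W=\tilde X$ with $X\sim Q$. Set
$$\rho(x)=\frac1{\|\Sigma\tilde x\|},\qquad \omega(x)=\rho(x)\Sigma\tilde x,\qquad \theta(Q)=\frac{\int x\rho(x)\,dQ(x)}{\int\rho(x)\,dQ(x)}.$$
The integrands are bounded, and (1) holds by the choice of $\Sigma$.

If $\theta(Q)\notin K$, some affine function $\ell(x)=b^\top\tilde x$ vanishes at $\theta(Q)$ and is negative on $K$. With $a=(\Sigma^{-1})^\top b$ we have $a^\top\omega=\rho\ell$, and
$$\int\rho\ell\,dQ=\ell(\theta(Q))\int\rho\,dQ=0.$$
Normalizing $a$ gives (2). $\Box$

Define the *neighbourhood* of $x\in\mathbb R^d$ by
$$\mathcal N_x=\Big\{y:|\omega(x)^\top\omega(y)|\ge\frac1{12s}\Big\}.$$
Clearly $y\in\mathcal N_x$ if and only if $x\in\mathcal N_y$. By (1), $\int(\omega(x)^\top\omega(y))^2d\mu(y)=1$. Markov's inequality therefore gives
$$\mu(\mathcal N_x)\le144s^2\quad\text{for all }x.\tag{3}$$
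This bound does not involve the dimension.

Let $F$ be a Borel set with $\mu(F)\le s$. We call a Borel set $Y$ an *anchor* of $F$ if
$$\mu(Y)=\frac1{6s}\quad\text{and}\quad\mu(F\cap\mathcal N_y)\ge\frac14\ \text{ for all }y\in Y.\tag{4}$$

The next lemma shows that a small set of outliers which excludes the center has an anchor. It bounds the concentration of $L^1$ mass by means of a reproducing kernel, an idea familiar from signal recovery (Donoho and Logan, 1992).

**Lemma 2.** If $K$ is compact and convex, $\mu(K^c)\le s$ and $\theta(Q)\notin K$, then $K^c$ has an anchor.

**Proof.** The set $K$ is nonempty because $s<N$. Take $a$ from Lemma 1, and put
$$g=a^\top\omega,\qquad A=\{g\ge0\}\subset K^c,\qquad v=\int_A\omega\,d\mu.$$
By the Cauchy–Schwarz inequality and (1),
$$\|v\|^2=\int_Av^\top\omega\,d\mu\le\sqrt s\,\|v\|,$$
so $\|v\|\le\sqrt s$. Since $|g|\le1$, we also have
$$J:=\int|g|\,d\mu\ge\int g^2d\mu=1.$$

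Let $Y_0=\{y:|v^\top\omega(y)|\ge1/3\}$. Using first $\int g\,d\mu=0$ and then (1), we obtain
$$\frac J2=\int_Ag\,d\mu=a^\top v=\int g(y)\,v^\top\omega(y)\,d\mu(y)\le\frac J3+\sqrt s\,\mu(Y_0).$$
Hence $\mu(Y_0)\ge1/(6\sqrt s)\ge1/(6s)$. As $\mu$ has no atoms, $Y_0$ contains a Borel set $Y$ of mass exactly $1/(6s)$.

For $y\in Y$,
$$\frac13\le\int_A|\omega(x)^\top\omega(y)|\,d\mu(x)\le\mu(K^c\cap\mathcal N_y)+\frac s{12s}.$$
This proves (4). $\Box$

There are infinitely many possible sets of outliers. The following lemma catches a part of every one of them with a number of blocks that depends only on $s$.

**Lemma 3.** Suppose $N\ge(16s)^9$. There is a collection $\mathcal B(Q)$ of at most $(16s)^{13}$ Borel sets such that:

(i) $Q(B)\le1/(16s)$ for every $B\in\mathcal B(Q)$;

(ii) if $\mu(F)\le s$ and $F$ has an anchor, then $\mu(F\cap B)\ge1/8$ for some $B\in\mathcal B(Q)$.

**Proof.** The argument has three steps.

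**Step (a).** *Any piece of an anchor locates a fixed amount of $F$.* For a Borel set $Z$ of positive mass, let
$$G(Z)=\Big\{x:\mu(Z\cap\mathcal N_x)\ge\frac{\mu(Z)}{8s}\Big\}.$$
Suppose that $Z$ is contained in an anchor of $F$. By (4) and Fubini's theorem,
$$\frac{\mu(Z)}4\le\int_Z\mu(F\cap\mathcal N_y)\,d\mu(y)=\int_F\mu(Z\cap\mathcal N_x)\,d\mu(x).$$
Since $\mu(F)\le s$, the last integral is at most $\mu(Z)\,\mu(F\cap G(Z))+\mu(Z)/8$. Therefore
$$\mu(F\cap G(Z))\ge\frac18.\tag{5}$$

**Step (b).** *There are few nearly disjoint anchors.* Set
$$\beta=\frac1{48s^2},\qquad t=13824s^4,\qquad\eta=\frac\beta t,$$
so that $t\beta=288s^2$. Let $Y_1,\dots,Y_M$ be anchors, possibly of different sets, with $\mu(Y_i\cap Y_j)\le\eta$ for $i\ne j$.

Suppose that a point $x$ belongs to $t$ of the sets $G(Y_i)$. The corresponding sets $Y_i\cap\mathcal N_x$ each have mass at least $\beta$. Bonferroni's inequality gives
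$$\mu(\mathcal N_x)\ge t\beta-\binom t2\eta>\frac{t\beta}2=144s^2,$$
contrary to (3). Thus no point belongs to $t$ of the sets $G(Y_i)$. Each of these sets has mass at least $1/8$ by (5), and the total mass is $N$. Hence
$$M\le8tN.\tag{6}$$

We may therefore fix such a family with $M$ maximal. Every anchor $Y$ then satisfies
$$\mu(Y\cap Y_i)>\eta\quad\text{for some }i.\tag{7}$$
If there are no anchors, take $\mathcal B(Q)$ to be empty.

**Step (c).** *Construction of the blocks.* Let
$$C_i=\Big\{x:\mu(Y_i\cap\mathcal N_x)\ge\frac\eta{8s}\Big\}.$$
Given an anchor $Y$ of $F$, choose $i$ by (7) and put $Z=Y\cap Y_i$. Then $G(Z)\subset C_i$, and (5) yields
$$\mu(F\cap C_i)\ge\frac18.\tag{8}$$
On the other hand, Markov's inequality, Fubini's theorem and (3) show that
$$\mu(C_i)\le\frac{8s}\eta\int_{Y_i}\mu(\mathcal N_y)\,d\mu(y)\le\frac{192s^2}\eta\le L,\qquad\text{where }L=2^{27}s^8.$$

The assumption on $N$ gives $N/(16sL)\ge1$. Hence $r=\lfloor N/(16sL)\rfloor$ is at least $N/(32sL)$. Divide $C_1,\dots,C_M$ into $\lceil M/r\rceil$ groups of at most $r$ sets, and let the blocks be the unions of these groups.

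Each block has $\mu$-mass at most $rL\le N/(16s)$, which is (i). Property (ii) follows from (8). By (6), the number of blocks is at most
$$256\,stL+1\le2^{49}s^{13}+1\le(16s)^{13}.\qquad\Box$$

## 3 Deep lists and deep projections (Main results)

Empirical measures are not absolutely continuous, so we need one more lemma.

**Lemma 4.** Let $X\sim P$ and $X^{(j)}\sim P_j$ satisfy $\|X^{(j)}-X\|\le1/j$ for $j=1,2,\dots$. Suppose that for every $j$ there is a list $\mathcal T_j$ of at most $k$ points with $D(\mathcal T_j,P_j)\ge\delta$. Then there is a list $\mathcal T$ of at most $k$ points with $D(\mathcal T,P)\ge\delta$.

**Proof.** Regard each $\mathcal T_j$ as a $k$-tuple, allowing repetitions. Pass to a subsequence along which each entry either converges or tends to infinity. Let $\mathcal T$ consist of the finite limits.

Let $K$ be compact and convex with $P(K^c)<\delta$. The set $K_j$ of points within distance $1/j$ of $K$ satisfies $P_j(K_j^c)<\delta$, so it contains an entry of $\mathcal T_j$. The same position in the tuple occurs infinitely often. That entry has a finite limit, and the limit belongs to $K$. $\Box$

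We can now prove the main theorem.

**Theorem 1.** Let $s\ge1$ be an integer, and suppose $d+1\ge(16s)^9$. For every Borel probability measure $P$ on $\mathbb R^d$, there is a list $\mathcal T$ such that
$$|\mathcal T|\le(16s)^{208s}\qquad\text{and}\qquad D(\mathcal T,P)\ge\frac s{d+1}.$$

**Proof.** Add to $X\sim P$ an independent vector that is uniform in the ball of radius $1/j$. By Lemma 4, it is then enough to treat absolutely continuous $P$.

We build a tree of probability measures with root $P$. The children of a node $Q$ are the conditional distributions
$$Q(\,\cdot\mid B^c),\qquad B\in\mathcal B(Q).$$
They are again absolutely continuous. The map $\omega$ and the blocks are constructed anew at each node, always with the same $s$.

Let $\mathcal T$ consist of the centers $\theta(Q)$ of all nodes at levels $0,\dots,16s-1$. By Lemma 3,
$$|\mathcal T|\le\sum_{l=0}^{16s-1}(16s)^{13l}\le(16s)^{208s}.$$

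Suppose that a compact convex set $K$ misses $\mathcal T$ and satisfies $NP(K^c)<s$. Consider a node $Q$ at one of these levels with $f:=NQ(K^c)\le s$. Since $\theta(Q)\notin K$, Lemmas 2 and 3 provide a block $B\in\mathcal B(Q)$ with $NQ(K^c\cap B)\ge1/8$. The child $Q'=Q(\,\cdot\mid B^c)$ satisfies
$$NQ'(K^c)\le\frac{f-1/8}{1-1/(16s)}\le f-\frac1{16}.\tag{9}$$
The second inequality holds because
$$\Big(f-\frac1{16}\Big)\Big(1-\frac1{16s}\Big)\ge f-\frac1{16}-\frac f{16s}\ge f-\frac18.$$

Start at the root and apply (9) a total of $16s$ times. We reach a node that assigns negative probability to $K^c$, which is impossible. $\Box$

**Remark 3.1.** For a data set, Theorem 1 provides one list that is valid for every choice of the outliers. Whichever $m<sn/(d+1)$ observations are deleted, some point of the list lies in the convex hull of the others. Equivalently, weak $\varepsilon$-nets with $\varepsilon=1-s/(d+1)$ exist with size independent of $d$.

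For data distributed equally on the vertices of a simplex, any $s$ vertices form a list of depth $s/(d+1)$. One might therefore hope that polynomially many points in $s$ always suffice. The next proposition shows that they do not. It is comparable to the lower bound $\exp(c\sqrt d)$ of Matoušek (2002) for weak nets with fixed $\varepsilon$, which uses the uniform distribution on the sphere.

**Proposition 1.** Let $d,k\ge1$ and $h=\lceil\log_2k\rceil+1$. There is a data set in general position in $\mathbb R^d$ with
$$\lambda_k^*(\mathcal X^n)\le\frac{h(h+1)}{d+1}.$$
In particular, the size of the list in Theorem 1 cannot be reduced below $2^{\sqrt s-3}$.

**Proof.** Identify $\mathbb R^d$ with the affine hull of the standard basis $e_1,\dots,e_N$ of $\mathbb R^N$. Consider the $n=N^h$ observations
$$\frac{e_{i_1}+\dots+e_{i_h}}h,\qquad1\le i_1,\dots,i_h\le N,$$
counted with multiplicity. Let $|\mathcal T|\le k\le2^{h-1}$. Points of $\mathcal T$ outside the standard simplex may be ignored. For each other point $z$, let $S_z=\{i:z_i>0\}$.

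(i) Consider the points with $|S_z|\ge N/2$. In any collection of their supports, some coordinate belongs to at least half. Choosing such coordinates successively, we find a set $I$ of at most $h$ coordinates that meets all these supports. Delete every observation having a positive coordinate in $I$. This removes a fraction at most $h^2/N$, and it leaves all these points outside the convex hull.

(ii) For each point with $|S_z|<N/2$, choose $i\in S_z$. Delete the observations that are supported in $S_z$ and have positive $i$th coordinate. They form a fraction at most $(h/N)2^{-(h-1)}$. Every representation of $z$ as a convex combination of observations uses one of them, so $z$ is now outside the convex hull. Over all such $z$, the deleted fraction is at most $h/N$.

Together, (i) and (ii) prove the bound for this data set. Depths are multiples of $1/n$, so Lemma 4 shows that the bound persists under all sufficiently small perturbations. We choose one in general position.

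The last assertion is trivial for $s\le9$. For $s>9$, take $h=\lfloor\sqrt s\rfloor-1$ and $k=2^{h-1}$. Then $h(h+1)<s$ and $k\ge2^{\sqrt s-3}$. $\Box$

**Corollary 1.** There are absolute constants $c,C>0$ such that, for $3\le k\le d$,
$$\frac{c\log k}{(d+1)\log\log k}\le\inf_P\lambda_k^*(P)\le\frac{C\log^2k}{d+1}.$$

**Proof.** The upper bound is Proposition 1. If $k\ge16^{208}$, apply Theorem 1 with the largest integer $s$ for which $(16s)^{208s}\le k$. The dimension condition holds because $k\le d$, and $s$ is of order $\log k/\log\log k$. For smaller $k$, use the centerpoint bound $\lambda^*(P)\ge1/(d+1)$ and decrease $c$. $\Box$

We now return to projections and to Tukey's median itself.

**Theorem 2.** Let $3\le k\le d-1$, let $c$ be the constant of Corollary 1, and put
$$\delta=\frac{c\log k}{(d+1)\log\log k}.$$

(i) Every Borel probability measure on $\mathbb R^d$ has a $k$-flat of depth at least $\delta$.

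(ii) For every data set $\mathcal X^n\subset\mathbb R^d$, there is a $d\times(d-k)$ matrix $\mathbb A$ with orthonormal columns such that
$$\lambda^*(\mathbb A^\top\mathcal X^n)\ge\delta\qquad\text{and}\qquad\varepsilon(T^*,\mathbb A^\top\mathcal X^n)\ge\frac\delta{1+\delta}.$$

**Proof.** (i) The proof of Corollary 1 supplies a list $\mathcal T$ of at most $k$ points with $D(\mathcal T,P)\ge\delta$. Choose a $k$-flat containing $\mathcal T$, and let $H$ be a closed halfspace containing this flat. The set $H^c$ is an increasing union of compact convex sets, all of which miss $\mathcal T$. Hence $P(H)\ge\delta$.

(ii) Apply (i) to the empirical measure. Let the columns of $\mathbb A$ be an orthonormal basis of the directions orthogonal to the flat. The flat projects to a single point, which has depth at least $\delta$ in $\mathbb A^\top\mathcal X^n$.

The last step is the standard argument of Donoho and Gasko (1992). Add $m<n\delta$ arbitrary points to the projected data. The point just found still has depth at least $n\delta/(n+m)$. Every point outside the convex hull of $\mathbb A^\top\mathcal X^n$ has depth at most $m/(n+m)$. All deepest points therefore stay in that hull, and breakdown requires $m\ge n\delta$. $\Box$

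**Remark 3.2.** Let $c_{d,k}$ be the largest depth that can be guaranteed for a $k$-flat in $\mathbb R^d$. Theorem 2 gives
$$\lim_{k\to\infty}\ \liminf_{d\to\infty}\ d\,c_{d,k}=\infty.$$
This is the qualitative form of the centerflat conjecture referred to in the Summary. The bounds quoted in Section 1 show only that this limit is at least $1$.

**Remark 3.3.** For fixed $k$, the order $1/d$ cannot be improved. Let $P$ be uniform on $e_1,\dots,e_N$. The linear span of a $k$-flat in their affine hull has dimension $k+1$, so some $k+1$ coordinates have no common zero on the flat. The flat then misses the convex hull of the other $d-k$ vertices. Its depth is thus at most $(k+1)/(d+1)$.

## 4 Concluding remarks

A single center cannot be guaranteed to tolerate more than a fraction $1/(d+1)$ of outliers. We have shown that a bounded number of centers multiplies this guarantee by any prescribed factor, for all data in all sufficiently high dimensions. Discarding a bounded number of dimensions does the same for the depth and the breakdown point of Tukey's median.

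Several questions remain. For lists, the gain is polylogarithmic in $k$, but its exponent is located only between $1$ and $2$. For flats, our bound falls well short of the linear gain proposed by Bukh, Matoušek and Nivasch. Proposition 1 shows that passing a flat through a deep list cannot certify a gain beyond order $\log^2k$, so a larger gain would require a different argument. Finally, our constants are large and give no improvement for small $k$. In particular, we have not determined whether a line of depth $(1+c)/d$ always exists for some absolute $c>0$.
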